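# From Families of Formulas to a Single Formula: The Uniform Correspondence between Fibred Modal Logic and Hard Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fibring combines neural networks by letting one network set the weights of another, and it combines modal logics by nesting their operators. El Harzli et al. (2025) related the two constructions and derived logical descriptions of Graph Attention Networks (GATs) and Transformer encoders with hard attention. Their formula depends on the input graph, and they left open whether one formula can serve for all inputs. We show that it can, and we prove a converse. We define a fibred logic, interpreted on the input itself, that expresses exactly the classifiers of fibred networks over graphs, and exactly those of hard-attention GATs and Transformer encoders with skip connections. The results hold in exact rational arithmetic and are not relative to a background logic. The GAT classifiers of finite index turn out to be precisely those of Peano modal logic, and Transformer encoders with GAT scoring coincide with a logic of sums, maxima and counts. Without skip connections, no logic closed under disjunction characterizes these encoders.

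## 1 Introduction

A logical formula equivalent to a neural network says what the network decides on inputs that nobody has tested. Translations between networks and logics are therefore central to neurosymbolic AI. The most informative ones are *uniform*, assigning one formula to each network, and *exact*, also assigning one network to each formula.

Fibring was developed for logics by Gabbay (1999) and carried over to networks by Garcez & Gabbay (2004). El Harzli et al. (2025) connect the two notions through fibred Kripke models that are compatible with a given network and input. They apply this connection to Graph Neural Networks (GNNs), GATs and Transformer encoders. The resulting formula depends on the graph and the node, its models record the computation of the network, and there is no translation back from formulas to networks. They pose uniform expressiveness for GATs and Transformer encoders as an open problem.

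The known uniform results, surveyed by Kuusisto & Lutz (2026), are of several kinds. *Exact results* identify sum-aggregation GNNs with truncated ReLU with Presburger modal logics (Benedikt et al., 2024; Nunn et al., 2024), and masked unique hard attention with linear temporal logic (Yang et al., 2024). Average hard attention without positional encodings expresses exactly the semialgebraic counting properties (Sälzer et al., 2025). *Relative results* describe real-valued mean-aggregation GNNs and graph transformers inside monadic second-order or first-order logic (Schönherr & Lutz, 2025; Ahvonen et al., 2025). *Lower bounds* embed a counting temporal logic into average hard attention (Barceló et al., 2024), and nested Peano modal logic into networks with mean aggregation on marked tree-like graphs (Sälzer et al., 2026). We know of no exact characterization, by a logic closed under negation, of average hard attention with unbounded precision on arbitrary graphs or with general positional encodings.

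In this paper, we give such characterizations.

1. Fibred networks over graphs and a fibred logic $\mathcal L$ express the same classifiers (Theorem 4.7).
2. Every GAT and Transformer encoder of El Harzli et al. is equivalent to one formula of $\mathcal L$. With skip connections the converse holds, for GAT scoring as well as dot-product scoring (Theorem 5.1).
3. Peano modal logic is exactly the finite-index part of GATs with skip connections, which are thus strictly more expressive than GNNs with truncated ReLU (Theorem 5.3, Corollary 5.4).
4. For Transformer encoders with GAT scoring, $\mathcal L$ can be replaced by a logic with neither attention nor division (Theorem 5.5). Skip connections are necessary for this (Proposition 5.6).

The main difficulty is negation. Activations are continuous, and a positive average can be arbitrarily small, so no fixed amplification separates it from zero. We obtain an exact zero test from the ties of hard attention (Proposition 4.5).

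Several ingredients come from earlier work. Describing networks by terms follows MPLang (Geerts et al., 2022), whose Boolean closure under sum aggregation is studied by Barceló et al. (2025). Inequalities between expectations appear in the logic of Halpern & Pucella (2007). Representing truth by a small input-dependent number, and normalizing polynomials by a common denominator, are used by Sälzer et al. (2025; 2026). The view of attention as one network programming another appears in Schlag et al. (2021).

Section 2 fixes notation, and Section 3 defines fibred networks over graphs. Section 4 proves the correspondence, Section 5 applies it, and Section 6 discusses its limits.

## 2 Preliminaries

All weights are rational, and $\sigma(z)=\min(1,\max(0,z))$. An *input* is a finite simple undirected graph with a vector $\mathbf x_u\in\mathbb Q^n$ at each node $u$. The set $N[u]$ consists of $u$ and its neighbors, and $\varepsilon(u)=1/|N[u]|$.

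Fix a class $\mathcal K$ of inputs. A *node function* assigns a rational number to each node of each input in $\mathcal K$. Examples are $\varepsilon$ and the input coordinates $x_1,\dots,x_n$. A *classifier* $P$ selects a set of nodes in each input. We write $1_P$ for its indicator and $\neg P$ for its complement, and we put
$$\#P(u)=|N[u]\cap P|,\qquad \Box P=\{u:N[u]\subseteq P\},\qquad \Diamond P=\neg\Box\neg P,$$
$$\mathrm{Max}(f)=\{u: f(u)\ge f(v)\text{ for all }v\in N[u]\}.$$

**Definition 2.1.** The class $\mathcal K$ is *admissible* if:

- (A1) the input coordinates are bounded over $\mathcal K$;
- (A2) $N[u]$ meets $\mathrm{Max}(x_i)$, for every $u$ and $i$;
- (A3) only finitely many vectors occur as $\mathbf x_u$ at nodes $u$ such that $\mathbf x$ is constant on $N[u]$.

The class of all *Boolean graphs*, where $\mathbf x_u\in\{0,1\}^n$, is admissible. For (A2), take a node of $N[u]$ with $x_i=1$, or $u$ itself if there is none. Token sequences are treated in Section 5. We assume throughout that $\mathcal K$ is admissible, although none of our translations from networks to formulas needs this.

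A *score* $\gamma=(\mathbf q,\mathbf k)$ is a pair of equally long tuples of node functions. Its *winners* $W_\gamma(u)$ are the nodes $v\in N[u]$ that maximize $\mathbf q(u)\cdot\mathbf k(v)$. The *average* and the *own share* of a node function $f$ are
$$\mathsf E_\gamma f(u)=\frac{\sum_{v\in W_\gamma(u)}f(v)}{|W_\gamma(u)|},\qquad
\mathsf S_\gamma f(u)=\begin{cases}f(u)/|W_\gamma(u)|&\text{if }u\in W_\gamma(u),\\0&\text{otherwise.}\end{cases}\tag{1}$$
Following Brody et al. (2022), we call $\gamma$ *static* if $\mathbf q$ is constant. We then identify it with the single node function $\mathbf q\cdot\mathbf k$. For example, $\mathsf S_0f=\varepsilon f$, and $\mathsf E_ff(u)$ is the maximum of $f$ on $N[u]$.

## 3 Fibring Neural Networks over Graphs

El Harzli et al. build a separate fibring tree for each graph and node. To obtain one tree for all inputs, we let a child network run at every node of a neighborhood.

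A *fibred network* is a finite rooted tree of feedforward networks, each with input dimension $n$, activation $\sigma$ on hidden layers, and an affine output layer. Each edge carries a layer $\ell$ of the parent, a set $I$ of positions in that layer, and an affine *fibring function* $\tilde f$. Edges attached to the same layer have disjoint position sets. The output of the child is split into blocks $(\mathbf k,\mathbf y,\mathbf z)$, the last two of dimension $|I|$.

To apply the fibred network at $u$, run its root on $\mathbf x_u$. When the pre-activation $\mathbf h$ of layer $\ell$ is reached, do the following simultaneously for all edges attached to that layer:

1. Use $\tilde f(\mathbf h)$ as the weights of a linear neuron placed on top of the child's block $\mathbf k$.
2. Apply the child recursively at each $v\in N[u]$. Let $W$ be the set of nodes at which that neuron is largest.
3. Replace the entries of $\mathbf h$ in $I$ by the average over $v\in W$ of $\mathbf y_v$ (for $v\ne u$) or $\mathbf z_u$ (for $v=u$).

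A fibred network with scalar output accepts $u$ if this output is positive. It is *static* if its fibring functions are constant. Some restriction on fibring functions is unavoidable, since arbitrary functions of $\varepsilon(u)$ would give uncountably many classifiers.

**Definition 3.1.** The *features* form the least set of node functions that contains $1,x_1,\dots,x_n$ and is closed under rational linear combinations, $\min$, and the operators $\mathsf E_\gamma,\mathsf S_\gamma$ for scores made of features. *Static features* use only static scores.

Features are closed under $\max$ and absolute values, and each is bounded by (A1). Every statement in Sections 3 and 4 has a general and a static version. We prove them together, as all auxiliary scores in our constructions are static.

**Proposition 3.2.** *The scalar outputs of fibred networks are exactly the features.*

*Proof.* A replaced entry equals $\mathsf E_\gamma y+\mathsf S_\gamma(z-y)$ for $\gamma=(\tilde f(\mathbf h),\mathbf k)$. By induction on the tree and on the layers, all outputs are features.

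Conversely, let $f_1,\dots,f_m$ begin with $1,x_1,\dots,x_n$, with each later member obtained from earlier ones by one operation. Choose $K$ with $|f_j|\le K/2$ for all $j$. We store $f_j$ as $g_j=\frac12+f_j/K\in[0,1]$. Since $\sigma$ fixes $[0,1]$, each layer can copy all stored values.

The initial values and each linear combination take one layer. A minimum takes two, by $\min(g,g')=g-\sigma(g-g')$. For $\mathsf E_\gamma f_j$ or $\mathsf S_\gamma f_j$, add a layer with a fresh position. Fibre this position to a copy of the network built so far, extended by a layer that outputs $(\mathbf k,g_j,g_j)$ or $(\mathbf k,\frac12,g_j)$ respectively. The fibring function recovers $\mathbf q$ from the copied values. A last affine layer recovers $f_m$ from $g_m$. ∎

## 4 Exact uniform correspondence between fibring logics and fibring networks

In this section, we fibre a modal language for counting with a modal language for averaging, and prove that the result has the power of fibred networks.

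**A fibred logic for attention.** Each component language is interpreted on its own copy of the input graph. The logical fibring functions send a node to its other copy, so we omit them from the notation. In particular, the model does not depend on any network.

**Definition 4.1.** The formulas $\varphi$, terms $t$ and selectors $\gamma$ of $\mathcal L$ are
$$\begin{aligned}
\varphi&::=\neg\varphi\mid\varphi\wedge\varphi\mid \textstyle\sum_j R_j(\#\varphi_1,\dots,\#\varphi_m)\,t_j>0,\\
t&::=1\mid x_i\mid t+t\mid c\,t\mid\min(t,t)\mid\mathsf E_\gamma t\mid\mathsf S_\gamma t,\\
\gamma&::=\varphi\mid(\mathbf q,\mathbf k).
\end{aligned}$$
Here $m\ge0$, the $R_j$ are integer polynomials, $c\in\mathbb Q$, and $\mathbf q,\mathbf k$ are equally long tuples of terms. In *static* $\mathcal L$, every $\mathbf q$ is constant.

At a node $u$, the value of $\#\varphi$ is the number of nodes in $N[u]$ satisfying $\varphi$, and the selector $\varphi$ selects these nodes. The selector $(\mathbf q,\mathbf k)$ selects its winners if $\mathbf q$ is defined at $u$ and $\mathbf k$ on $N[u]$, and selects nothing otherwise. The terms $\mathsf E_\gamma t$ and $\mathsf S_\gamma t$ are given by (1), with the selection in place of $W_\gamma(u)$. They are defined when the selection is non-empty and $t$ is defined throughout it. The other operations require defined arguments, and an inequality with an undefined $t_j$ is false.

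For example, with $\top$ abbreviating $1>0$, the formula $\#\top\cdot\mathsf E_\top\mathsf S_\top1-1>0$ says that $\sum_{v\in N[u]}\varepsilon(v)>1$. If $u$ has three neighbors, of degrees $1$, $3$ and $d$, it holds with margin $1/(d+1)$. A network for its negation must tell all these margins apart from zero.

**Representing truth values in networks.** We encode truth at $u$ by the number $\varepsilon(u)$.

**Definition 4.2.** A classifier $P$ is *sharp* if $\widehat P=\varepsilon\cdot1_P$ is a feature.

**Lemma 4.3.** *For every feature $f$, the classifier $\mathrm{Max}(f)$ is sharp. Sharp classifiers are closed under Boolean operations, $\Box$ and $\Diamond$.*

*Proof.* We have $\varepsilon=\mathsf S_01$. The feature $\mathsf S_f1$ is at least $\varepsilon$ on $\mathrm{Max}(f)$ and zero elsewhere, so $\widehat{\mathrm{Max}(f)}=\min(\varepsilon,\mathsf S_f1)$. Moreover,
$$\widehat{\neg P}=\varepsilon-\widehat P,\qquad\widehat{P\cap Q}=\min(\widehat P,\widehat Q),\qquad\Box P=P\cap\mathrm{Max}(\widehat{\neg P}).\qquad∎$$

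**Lemma 4.4.** *For every feature $f$ there is $r\ge1$ with the following property. For every $\mathbf c\in\mathbb Q^n$ there is a function $F_{\mathbf c}(m)$, equal to a fixed polynomial in $1/m$ for all large $m$, such that $f(u)=F_{\mathbf c}(m)$ whenever all nodes $v$ within distance $r$ of $u$ have $\mathbf x_v=\mathbf c$ and $|N[v]|=m$.*

*Proof.* We use induction on $f$. Constants, coordinates and linear combinations are immediate. For $\min$, the difference of two polynomials in $1/m$ has eventually constant sign. For $\mathsf E_\gamma g$ and $\mathsf S_\gamma g$, take $r$ larger than the radii for $g$ and for all members of $\mathbf k$. These functions are then constant on $N[u]$, so all of $N[u]$ wins. The two values are $g(u)$ and $g(u)/m$. ∎

**Proposition 4.5.** *For every feature $f$, the classifier $\{f>0\}$ is sharp.*

*Proof idea.* A zero of a non-negative function is a local minimum, and attention detects local minima. Repeating this test erodes the set of false candidates by one step at a time. We choose the first tests so that a false candidate survives only if a large ball around it has constant degree and constant input. On such a ball, Lemma 4.4 decides the question.

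*Proof.* Replacing $f$ by $\max(f,0)$, assume $f\ge0$. It suffices to show that $Z=\{f=0\}$ is sharp. Take $r$ from Lemma 4.4, and define the sharp classifiers
$$P_i=\mathrm{Max}(x_i),\qquad H=\Box^r\big(\mathrm{Max}(\varepsilon)\cap P_1\cap\dots\cap P_n\big).$$
Two adjacent local maxima of a function have the same value. Hence a function is constant on any ball that consists of its local maxima, and likewise for minima.

*Outside $H$.* The features
$$f,\qquad\varepsilon f,\qquad\min(f,\widehat{P_1}),\ \dots,\ \min(f,\widehat{P_n})\tag{2}$$
are non-negative and vanish on $Z$. Let $M_0$ be the intersection of $\mathrm{Max}(-g)$ over all $g$ in (2), and put
$$h_k=\min(f,\widehat{M_k}),\qquad M_{k+1}=M_k\cap\mathrm{Max}(-h_k).$$
By Lemma 4.3, every $M_k$ is sharp. The function $h_k$ is non-negative, and positive exactly on $M_k\setminus Z$. Thus $Z\subseteq M_k$ for all $k$. If $u\in M_{k+1}\setminus Z$, then $h_k$ has a positive local minimum at $u$, and so $N[u]\subseteq M_k\setminus Z$.

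Now let $u\in M_{r+1}\setminus Z$, and let $B$ be the ball of radius $r+1$ around $u$. Iterating the last implication gives $B\subseteq M_0\setminus Z$, so all functions in (2) are constant on $B$. Since $f$ is a positive constant there and $\varepsilon f$ is constant, $\varepsilon$ is constant on $B$. The ball of radius $r$ therefore lies in $\mathrm{Max}(\varepsilon)$. By (A2), $\min(f,\widehat{P_i})$ is positive somewhere on $B$, hence everywhere on $B$, and so $B\subseteq P_i$. Thus $u\in H$.

We have shown that $Z\setminus H=M_{r+1}\setminus H$, which is sharp.

*Inside $H$.* If $u\in H$, then $\varepsilon$ and $\mathbf x$ are constant on the ball of radius $r$ around $u$. Hence $f(u)=F_{\mathbf x_u}(|N[u]|)$, and by (A3) the vector $\mathbf x_u$ lies in a fixed finite set $\Gamma$. The zero set of each $F_{\mathbf c}$ is finite or cofinite. On $H$, membership in $Z$ is therefore a finite Boolean combination of conditions $\mathbf x_u=\mathbf c$, with $\mathbf c\in\Gamma$, and $|N[u]|=m$.

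For a large constant $K$, the indicators of these conditions agree on $H$ with the features
$$\max\big(0,\,1-K\|\mathbf x-\mathbf c\|_1\big),\qquad\max\big(0,\,1-m(m+1)\,|\varepsilon-1/m|\big).$$
Combining them by $\min$ and $g\mapsto1-g$ gives a feature $\chi$ with values in $[0,1]$ that equals $1_Z$ on $H$. Then $\widehat{Z\cap H}=\min(\chi,\widehat H)$, so $Z\cap H$ is sharp as well. ∎

A *counted feature* is a node function $\sum_jR_j(\#P_1,\dots,\#P_m)f_j$, where the $R_j$ are integer polynomials, the $P_i$ are sharp, and the $f_j$ are features.

**Proposition 4.6.** *For every counted feature $g$ there is a partition into sharp classifiers $T_1,\dots,T_k$ such that $g=D_aF_a$ on $T_a$. Here $F_a$ is a feature, and $D_a$ is a product of counts $\#Q$ with $Q\supseteq T_a$ sharp. Consequently, $\{g>0\}$ is sharp.*

*Proof.* Let $T_1,\dots,T_k$ be the atoms of the Boolean algebra generated by the $P_i$. Fix $a$, and put $Q_b=T_a\cup T_b$ and $m_b=\#Q_b$. We have $\#T_a=m_a$, and $\#T_b=m_b-m_a$ for $b\ne a$. So each $R_j$ can be rewritten as a polynomial in $m_1,\dots,m_k$.

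Let $e$ bound the degrees of these polynomials, and put $D_a=\prod_bm_b^{\,e}$. On $T_a$ all $m_b$ are positive, and $g/D_a$ is a linear combination of functions $f_j\prod_bm_b^{-e_b}$ with $e_b\ge0$.

At $u\in T_a$, the winners of the static score $\gamma_b=-\widehat{\neg Q_b}$ are exactly $N[u]\cap Q_b$, and they include $u$. Hence $\mathsf S_{\gamma_b}f(u)=f(u)/m_b(u)$ for every $f$. Composing these operators and taking a linear combination gives a feature $F_a$ equal to $g/D_a$ on $T_a$. Finally, $\{g>0\}=\bigcup_a(T_a\cap\{F_a>0\})$ is sharp by Proposition 4.5. ∎

**Equivalence between fibred networks and the fibred logic.**

**Theorem 4.7.** *Over any admissible class, the following are equivalent for a classifier $P$:*

1. *$P$ is computed by a fibred network;*
2. *$P$ is defined by a formula of $\mathcal L$;*
3. *$P$ is sharp.*

*The same holds for static networks, static formulas and static features.*

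*Proof idea.* A network is a term. In the other direction, Propositions 4.5 and 4.6 turn inequalities into sharp classifiers, and a sharp classifier can serve as an attention score. The two component languages can thus be nested to any depth.

*Proof.* Every feature is the value of an everywhere defined term. Proposition 3.2 therefore gives (1)⇒(2), and it gives (3)⇒(1) because $P=\{\widehat P>0\}$.

For (2)⇒(3), we prove two claims by simultaneous induction: every formula defines a sharp classifier, and every term $t$ has a sharp domain $\mathrm{dom}\,t$ on which it agrees with a feature $f_t$.

Atomic terms, pointwise operations and Boolean connectives are covered by Lemma 4.3. An inequality defines $\{g>0\}\cap\bigcap_j\mathrm{dom}\,t_j$ for a counted feature $g$, and this is sharp by Proposition 4.6.

It remains to treat $\mathsf E_\gamma t$ and $\mathsf S_\gamma t$. Define a sharp classifier $D$ and a score $\gamma'$ as follows.

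- If $\gamma$ is a formula defining $Q$, let $D=\Diamond Q$ and $\gamma'=-\widehat{\neg Q}$.
- If $\gamma=(\mathbf q,\mathbf k)$, let $D=\mathrm{dom}\,\mathbf q\cap\Box\,\mathrm{dom}\,\mathbf k$, and obtain $\gamma'$ by replacing each term by its feature.

In both cases the selection is non-empty exactly on $D$, and there it equals $W_{\gamma'}$. The two terms thus have domain
$$D\setminus\big\{\mathsf E_{\gamma'}\,\widehat{\neg\,\mathrm{dom}\,t}>0\big\},$$
which is sharp by Proposition 4.5. On it they agree with $\mathsf E_{\gamma'}f_t$ and $\mathsf S_{\gamma'}f_t$. ∎

## 5 Application to uniform expressiveness of GNNs, GATs and Transformer encoders

**Graph Neural Networks.** A GNN layer maps the current vectors $\mathbf x_u$ to $\sigma(\mathbf B\mathbf x_u+\sum_{v\in N[u]\setminus\{u\}}\mathbf A\mathbf x_v+\mathbf b)$. A GAT layer maps them to
$$\sigma\Big(\mathbf C\mathbf x_u+\alpha_{uu}\mathbf B\mathbf x_u+\sum_{v\in N[u]\setminus\{u\}}\alpha_{uv}\mathbf A\mathbf x_v+\mathbf b\Big).\tag{3}$$
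The coefficients $\alpha_{uv}$ form the uniform distribution on the nodes $v\in N[u]$ that maximize $\mathbf a\cdot(\mathbf A\mathbf x_v\,\|\,\mathbf B\mathbf x_u)$. A *dot-product* layer maximizes $(\mathbf Q\mathbf x_u)\cdot(\mathbf K\mathbf x_v)$ instead. A network is a sequence of layers, and it accepts where its scalar output is positive.

The term $\mathbf C\mathbf x_u$ is the *skip connection*. The GATs of El Harzli et al. are the *skip-free* ones, with $\mathbf C=0$ in every layer.

**Transformer Encoders with Hard Attention.** As in El Harzli et al., an encoder is a GAT run on the complete graph over the positions $0,\dots,s-1$ of a sequence. A token $\xi$ at position $j$ has input vector $\mathit{vec}(\xi)+\mathit{pos}(j,s)$, where $\mathit{vec}(\xi)\in\{0,1\}^n$ and $\mathit{pos}(j,s)\in\mathbb Q^n$.

Condition (A2) holds on every complete graph, and (A1) says that $\mathit{pos}$ is bounded. Condition (A3) holds if $\mathit{pos}(0,s)$ does not depend on $s$, which covers $j/s$ and all length-independent encodings. It holds for every encoding if sequences have a start token marked in a coordinate of its own.

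### 5.1 Fibred networks uniformly describe GATs and Transformer encoders

**Theorem 5.1.** *Over any class of inputs, every GAT, in particular every skip-free GAT or encoder, is equivalent to a single formula of static $\mathcal L$. Over any admissible class:*

1. *GATs, static fibred networks and static $\mathcal L$ express the same classifiers;*
2. *dot-product GATs, fibred networks and $\mathcal L$ express the same classifiers.*

*Proof.* The argument of $\sigma$ in (3) is
$$\mathbf C\mathbf x+\mathbf b+\mathsf E_\gamma(\mathbf A\mathbf x)+\mathsf S_\gamma\big((\mathbf B-\mathbf A)\mathbf x\big).$$
For GAT scoring, $\gamma$ is static, because the summand involving $\mathbf x_u$ does not affect the winners. By induction on the layers, the output is the value of a term $t$, and $t>0$ is the required formula.

Conversely, by Theorem 4.7 it suffices to compute $\{f>0\}$ for a feature $f$. We store values in $[0,1]$ as in Proposition 3.2. The matrix $\mathbf C$ and the bias copy stored values and perform the pointwise operations. The stored version of the feature $1$ is a non-zero constant, so affine functions of stored values are linear in them.

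A fresh coordinate obtains an average from equal rows of $\mathbf A$ and $\mathbf B$, and an own share from a zero row of $\mathbf A$ and a suitable row of $\mathbf B$. A general score is supplied by $\mathbf Q$ and $\mathbf K$. A static score is supplied by an extra row of $\mathbf A$, which $\mathbf a$ selects and later layers ignore. The last layer outputs $\sigma(f)$. ∎

Layers with several heads, and ReLU feedforward blocks, also compute features. Adding them does not change these classes.

### 5.2 GNNs and Peano modal logic as fragments of the fibred logic

In this subsection, inputs are Boolean graphs. Writing $p_i$ for $x_i>0$, the local part of the *Peano modal logic* (PML) of Sälzer et al. (2026) is
$$\varphi::=p_i\mid\neg\varphi\mid\varphi\wedge\varphi\mid R(\#\varphi_1,\dots,\#\varphi_m)>0.$$
Whether the counts include the current node is immaterial, by a case distinction. Restricting $R$ to degree at most one gives *Presburger modal logic*.

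Every GNN is equivalent to a Presburger modal formula, because each of its layers takes only finitely many values (Benedikt et al., 2024). GAT layers can take infinitely many values, so we place the finiteness condition on the classifier instead.

**Definition 5.2.** Consider rooted trees with Boolean vectors, classified at their root. A *context* $C$ is such a tree with a marked node, and $C[T]$ is obtained by joining the root of $T$ to that node. We also allow the empty context, with $C[T]=T$. Put $T\equiv_PT'$ if $P$ agrees on $C[T]$ and $C[T']$ for all $C$. The classifier $P$ has *finite index* if $\equiv_P$ has finitely many classes.

**Theorem 5.3.** *A classifier on Boolean graphs is definable in PML if and only if it is computed by a GAT and has finite index. The same holds for dot-product GATs.*

*Proof idea.* PML is a fragment of static $\mathcal L$. Conversely, the classes of $\equiv_P$ are the states of a tree automaton. Running the network on copies of fixed representatives shows that the transitions are given by polynomial inequalities. PML can then simulate the automaton on the unravelling of a graph. Appendix A has the full proof.

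**Corollary 5.4.** *As classes of classifiers, $\mathrm{GNN}\subsetneq\mathrm{PML}\subsetneq\mathrm{GAT}$. Moreover, some skip-free GAT is equivalent to no PML formula, and hence to no Presburger modal formula.*

*Proof.* The inclusions were shown above. On stars, a Presburger modal formula defines a semilinear condition on the numbers of leaves with each label. The formula $\#p_1=(\#\neg p_1)^2$ does not, so the first inclusion is strict.

A skip-free GAT can compute $1$, then $\varepsilon$, then $\mathsf S_{-\varepsilon}\varepsilon$ (with an extra coordinate for the score), and finally the scalar $\mathsf S_0\mathsf S_{-\varepsilon}\varepsilon$. It accepts $u$ exactly when no neighbor has larger degree. Let $T_k$ be the star with $k$ leaves, rooted at its center, and let $C_j$ be $T_j$ marked at its root. Then $C_j[T_k]$ is accepted exactly when $j\ge k$. The $T_k$ are pairwise inequivalent, so the index is infinite. ∎

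### 5.3 Transformer encoders as a logic of sums, maxima and counts

On sequences, attention and division can be eliminated. Let $\mathcal A$ be the logic
$$\varphi::=t>0\mid\neg\varphi\mid\varphi\wedge\varphi,\qquad
t::=1\mid x_i\mid t+t\mid c\,t\mid[\varphi]\,t\mid\#\varphi\cdot t\mid\Sigma\,t\mid\max t.$$
Terms are evaluated at a position. The term $[\varphi]t$ equals $t$ where $\varphi$ holds and $0$ elsewhere. The operators $\#$, $\Sigma$ and $\max$ range over all positions.

**Theorem 5.5.** *For every embedding and positional encoding that give an admissible class, Transformer encoders compute exactly the classifiers definable in $\mathcal A$.*

*Proof idea.* On a complete graph, a count has the same value at all nodes. It can therefore be moved through sums and maxima.

*Proof.* *From encoders to formulas.* We show that each static feature has the form $t/D$, where $t$ is a term of $\mathcal A$ and $D$ is a product of counts that are always positive. Terms are closed under multiplication by counts, so we may pass to common denominators. This handles linear combinations, and also minima, since $\min(t,t')=t-[t-t'>0](t-t')$.

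The winners of a static score $k/D'$ are defined by $\varphi=\neg((\max k)-k>0)$, and $\#\varphi\ge1$. The average and the own share of $t/D$ are $(\Sigma[\varphi]t)/(\#\varphi\cdot D)$ and $([\varphi]t)/(\#\varphi\cdot D)$. Finally, $t/D>0$ is equivalent to $t>0$.

*From formulas to encoders.* We show by induction that every term is a counted feature and every formula is sharp, in the static sense. Theorems 4.7 and 5.1 then apply. Formulas are handled by Lemma 4.3 and Proposition 4.6. Atomic terms, linear combinations and multiplication by counts are immediate.

For a feature $f$ with $|f|<K$ and a sharp $P$, we have
$$\Sigma f=\#\top\cdot\mathsf E_0f,\qquad1_Pf=\#\top\cdot\Big(\min\big(\varepsilon(f+K),\,2K\widehat P\big)-K\widehat P\Big).$$
Since counts do not depend on the position, counted features are closed under $\Sigma$ and under multiplication by $1_P$.

For $\max g$, take $T_a,D_a,F_a$ from Proposition 4.6 and choose $K>|F_a|$ for all $a$. The feature $G_a=\min(\varepsilon(F_a+K),2K\widehat{T_a})$ equals $(F_a+K)/\#\top>0$ on $T_a$ and vanishes elsewhere. If $T_a$ is non-empty, then $D_a>0$, and the maximum of $g$ on $T_a$ is the counted feature
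$$M_a=D_a\big(\#\top\cdot\mathsf E_{G_a}G_a-K\big).$$
Let $U_a$ say that $a$ is the least index maximizing $M_a$ among the indices for which $\Diamond T_a$ holds. This is a Boolean combination of sharp classifiers, and $\max g=\sum_a1_{U_a}M_a$. ∎

The next result shows that skip connections cannot be dropped from Theorems 5.1(1) and 5.5, even by passing to a different logic.

**Proposition 5.6.** *Consider binary sequences in which the bit $b$ at position $j$ has vector $(b,j/s)$. The classifiers "first occurrence of $1$" and "last occurrence of $1$" are computed by skip-free encoders, but their union is not. Hence no logic closed under disjunction has exactly the power of skip-free encoders with this encoding.*

*Proof idea.* Without a skip connection, all tokens that lose in some layer become indistinguishable. The first and the last $1$ must therefore keep winning. This forces attention to be constant around them, and averages alone cannot locate them. Appendix B has the full proof.

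## 6 Discussion, Conclusion and Future Work

The collapse to a single formula that El Harzli et al. asked for takes place for all their GATs and Transformer encoders. Unlike for GNNs, the formula cannot in general be a Presburger formula. Polynomial constraints suffice exactly for the classifiers of finite index, and averaging terms account for the rest.

This has a cost for verification. On Boolean graphs our translations are effective, since the bounds on features and the functions in Lemma 4.4 are computable. PML can state any Diophantine equation in neighbor counts. By Matiyasevich's theorem, it is undecidable whether a given GAT with skip connections accepts some node.

The results have limits. For skip-free GATs on Boolean graphs, and for dot-product layers constrained to $\mathbf A=\mathbf B$, we obtain a uniform translation into $\mathcal L$ but do not identify the exact fragment. Proposition 4.5 uses the symmetry of edges and the exact ties of hard attention, so it does not cover causal masks or softmax. Zero tests for those settings would be the next step towards characterizing them in the same way.

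## A Proof of Theorem 5.3

**From PML to finite index.** A PML formula is computed by a GAT, with either scoring, by Theorem 5.1. Let $\Phi$ be its set of subformulas. For a tree $T$ and $X\subseteq\Phi$, evaluate $\Phi$ in $T$ as if the root had one more neighbor satisfying exactly the members of $X$. Let $\tau_T(X)$ be the set of formulas then true at the root. Its members of modal depth at most $k$ depend only on the members of $X$ of depth less than $k$.

Suppose $\tau_T=\tau_{T'}$, and let $C$ be a non-empty context. By induction on $k$, formulas of $\Phi$ of depth at most $k$ have the same values in $C[T]$ and $C[T']$ at the nodes of $C$, and at the roots of $T$ and $T'$. There are finitely many maps $\tau_T$, and the empty context at most doubles the number of classes. So the index is finite.

**From finite index to PML.** Let $P=\{f>0\}$ have finite index, where $f$ is a feature. We start with the classical Myhill–Nerode construction for trees. Let $T_1,\dots,T_m$ represent the classes of $\equiv_P$. Since contexts compose, replacing a subtree by an equivalent one preserves the class of a tree. That class is therefore a function $\delta_{\mathbf c}(\mathbf n)$ of the root vector $\mathbf c$ and of the numbers $\mathbf n=(n_1,\dots,n_m)$ of child subtrees in each class.

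*Step 1: each condition $\delta_{\mathbf c}(\mathbf n)=i$ is a Boolean combination of polynomial inequalities in $\mathbf n$.* Let $T(\mathbf c,\mathbf n)$ have root vector $\mathbf c$ and, for each $j$, $n_j$ child subtrees equal to $T_j$. Finitely many contexts separate all classes. It thus suffices to prove the claim for acceptance of $C[T(\mathbf c,\mathbf n)]$, with $C$ fixed. We may also fix which $n_j$ are zero.

The nodes of this tree fall into finitely many kinds: the individual nodes of $C$, the root of $T(\mathbf c,\mathbf n)$, and the copies of each node of each $T_j$. A node of a given kind has either a constant number or $n_j$ neighbors of another given kind.

By induction on features, the range of $\mathbf n$ splits into finitely many sets defined by polynomial inequalities, on each of which the value on each kind is a rational function of $\mathbf n$ with positive denominator. Indeed, comparisons between such functions determine each minimum and each set of winning kinds, and the expressions in (1) are then rational. A last comparison decides whether $f>0$.

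*Step 2: unravelling.* Let $U_h(u)$ be the tree of non-backtracking walks of length at most $h$ from $u$, each labeled by the vector of its last node. The last-node map is a bijection on the neighborhood of every walk shorter than $h$. By induction, a feature with at most $h$ nested attention operators has the same value at $u$ and at the root of $U_h(u)$. It remains to define the class of $U_h(u)$ in PML.

For adjacent $v,w$, let $\mu_h(v,w)$ be the class of $U_h(w)$ with the branch through $v$ removed. Let $\mathbf n_h(w)$ count the neighbors $z$ of $w$ according to $\mu_h(w,z)$. Then $U_{h+1}(w)$ has class $\delta_{\mathbf x_w}(\mathbf n_h(w))$, and
$$\mu_{h+1}(v,w)=\delta_{\mathbf x_w}\big(\mathbf n_h(w)-\mathbf e_{\mu_h(w,v)}\big),\tag{4}$$
where $\mathbf e_i$ is the $i$th unit vector.

*Step 3: simulation.* We construct finite colorings $\theta_h$, with PML-definable color classes, such that $\theta_h(v)$ and $\theta_h(w)$ together determine $\mu_h(v,w)$. Put
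$$\theta_0(w)=\mathbf x_w,\qquad\theta_{h+1}(w)=\Big(\theta_h(w),\ \big(\delta_{\mathbf x_w}(\mathbf n_h(w)-\mathbf e_i)\big)_{i\le m}\Big),$$
with a dummy value when an argument has a negative entry. The required determination follows inductively from (4).

Given $\theta_h(w)$, each entry of $\mathbf n_h(w)$ is a sum of numbers of neighbors with specified $\theta_h$-colors. By Step 1, both $\theta_{h+1}(w)$ and the class of $U_{h+1}(w)$ are definable in PML. For large $h$, the disjunction over the accepted classes defines $P$. ∎

## B Proof of Proposition 5.6

For the score $\gamma=2b-j/s$, the feature $\mathsf S_\gamma b$ is positive exactly at the first $1$. A skip-free layer computes it, with an extra coordinate for the score, and a second layer outputs $\mathsf S_0\mathsf S_\gamma b$. The score $2b+j/s$ treats the last $1$.

Suppose that a skip-free encoder with $L$ layers of width at most $d$ computes the union. In each layer, the winning set $W$ is the same for all tokens. Tokens outside $W$ receive the same vector, and so they end with the same output.

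By the score of a token we mean the part of the attention score that depends on it as a key. The *record* of a layer consists of the top score, the size of $W$, and the sum of the incoming vectors over $W$. Once $s$ and the first $\ell$ records are fixed, the vector of a token after layer $\ell$ is a function $\mathbf x^\ell(b,j)$ of its own bit and position.

**Families of sequences.** An *$(m,r)$-family* is given by a length $s$, two disjoint intervals $I<J$ of positions with integer centers and radius $r$, and a set $F$ of positions strictly between them. It consists of the sequences whose ones are at $F\cup X\cup Y$. Here $X$ is any set of $m$ interior positions of $I$ whose mean is the center of $I$, and $Y$ is any such set for $J$. If $m\ge4$ is even and $r\ge m$, symmetric choices show that $\min X$ and $\max Y$ each take at least two values, independently of one another.

Put $m_\ell=2^{L+2-\ell}$ and $r_\ell=m_0(20d)^{L-\ell}$. For each $\ell\le L$, we construct an $(m_\ell,r_\ell)$-family such that:

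- the first $\ell$ records are constant over the family;
- for each bit $b$, the function $\mathbf x^\ell(b,\cdot)$ is affine on $I$ and on $J$;
- if $\ell\ge1$, each coordinate of this function is either positive throughout $I$ or zero throughout $I$.

For $\ell=0$, take $s$ large and $F=\emptyset$. Now assume the family for $\ell<L$ is given, and consider layer $\ell+1$.

**The next record is constant.** The scores of the tokens in $X$ are affine in their positions, so they are all equal or pairwise distinct. If the first $1$ lost, another token of $X$ would therefore lose too. The two would have the same output, although exactly one must be accepted. So the first $1$ always wins, and by symmetry so does the last.

Their scores are thus equal for all choices of $X$ and $Y$. Since $\min X$ and $\max Y$ vary independently, the score of the bit $1$ is constant on $I\cup J$. This constant is the top score throughout the family.

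The endpoints of $I$ carry zeros. If the score of the bit $0$ is not constant on $I$, every interior zero loses to an endpoint. If it is constant, the interior zeros all win or all lose, independently of the sequence. The same holds for $J$.

For each bit, the number and the sum of its positions in each interior are fixed, and hence so is the sum of its vectors there. All tokens outside the two interiors have fixed vectors. The record of layer $\ell+1$ is therefore constant.

**Shrinking the intervals.** On the interior of $I$, each bit wins everywhere or nowhere. So the pre-activations of layer $\ell+1$ are given there by at most $2d$ affine functions of the position. There are at most $4d$ real points at which a non-constant one takes the value $0$ or $1$.

The open left half of $I$ contains $4d+1$ disjoint intervals of radius $r_{\ell+1}$ with integer centers. Choose one, $I'$, that avoids these points. On $I'$, each coordinate remains affine after applying $\sigma$, and is positive throughout or zero throughout.

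Reflect $I'$ in the center of $I$. Add to $F$ a set of $m_{\ell+1}$ positions in the reflected interval, symmetric about the center of that interval. Treat $J$ in the same way, choosing $J'$ in its right half. The resulting $(m_{\ell+1},r_{\ell+1})$-family is contained in the previous one, so it has all three properties.

For $\ell=L$, all four tokens of $X$ receive the same verdict. Only the first should be accepted, which is a contradiction. ∎
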